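\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\df}{\operatorname{def}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{On the equivalence of elliptically contoured and Gaussian snapshots for inference on a shape matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For independent zero-mean elliptically contoured snapshots in $\mathbb{C}^M$ whose scatter matrix has unit determinant, the extended Slepian-Bangs formula gives $T$ snapshots the Fisher information of $\xi T$ Gaussian ones, where $\xi$ is a moment of the modular variate. We study when this exchange is valid for all decision problems at once. For a known, positive, twice continuously differentiable density generator, we bound the Le Cam distance between the two experiments, over all such matrices, by $C\gamma/\sqrt T$. Here $C$ is an absolute constant and $\gamma$ is one further moment parameter. For every compound-Gaussian distribution the bound is at most a constant times $M/\sqrt T$. The resulting threshold is sharp: if $M\to\infty$, $M<T=O(M^2)$ and $M(1-\xi)$ stays away from zero, compound-Gaussian data are not equivalent to any number of Gaussian snapshots. This covers Student and K distributions with fixed parameters. Both results also hold, with $\xi=M/(M+1)$, for the directions of the snapshots, whose law does not depend on the generator.
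\end{abstract}

\section{Introduction}
The accuracy with which a covariance structure can be estimated is commonly assessed through the Fisher information matrix (FIM). Let $X=[x_1\ \cdots\ x_T]$ consist of independent zero-mean elliptically contoured (EC) snapshots $x_t\in\mathbb{C}^M$, with density generator $g$ and modular variate $Q$. Let the scatter matrix $\Sigma(\theta)$ be a shape matrix, i.e., $\det\Sigma=1$. Then $\Tr\{\Sigma^{-1}\Sigma_j\}=0$ for $\Sigma_j=\partial\Sigma/\partial\theta_j$, and the extension of the Slepian-Bangs formula by Besson and Abramovich \cite{BA} (see also \cite{GG}) becomes
\begin{equation}\label{SB}
F(j,k)=\xi T\,\Tr\{\Sigma^{-1}\Sigma_j\Sigma^{-1}\Sigma_k\},\qquad
\xi=\frac{\E\{Q^2\phi^2(Q)\}}{M(M+1)},\qquad \phi=\frac{g'}{g}.
\end{equation}
This is the FIM of $\xi T$ Gaussian snapshots. One would like to conclude that whatever can be achieved with either sample can be achieved with the other. The FIM does not allow this. It describes infinitesimal changes of $\theta$, and is silent about threshold effects, about model order selection, and about what happens when $M$ grows with $T$.

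In this paper, we compare the two samples in Le Cam's distance $\Delta$, which controls the risks of all procedures under all bounded losses. For a known generator satisfying the regularity assumption (A) below, we show that $T$ EC snapshots are within $C\gamma/\sqrt T$ of $\lceil\xi T\rceil$ Gaussian ones, where $\gamma$ is computed from $Q^2\phi'(Q)$. The bound holds for all $M\geq2$ and all $T$, and $\Sigma$ is not localized. For compound-Gaussian data it is $O(M/\sqrt T)$, whatever the texture law.

We then prove a converse. If $M\to\infty$, $M<T=O(M^2)$ and $\liminf M(1-\xi)>0$, no Gaussian sample size is equivalent to $T$ compound-Gaussian snapshots. Hence, for a fixed Student or K distribution with $M\to\infty$ and $T>M$, the reading of \eqref{SB} as an effective number of snapshots is correct for all decision problems if and only if $T/M^2\to\infty$. The same is true when only the directions of the snapshots are used.

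\section{A brief review of EC distributions and of Le Cam's distance}
We refer to \cite{OTKP} for complex EC distributions and to \cite{LeCam,Torgersen} for the comparison of experiments. Throughout, $M\ge2$ and $C$ denotes an absolute constant which may change from line to line. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\op}$ for the spectral norm, and $A^\circ=A-M^{-1}(\Tr A)I$. Let $\PP$ be the set of positive definite matrices with unit determinant, and let $\Theta=\Sigma^{-1}$.

The snapshots have density $g(x^H\Theta x)$. Equivalently, $x_t=\sqrt{Q_t}\,\Sigma^{1/2}u_t$, where $u_t$ is uniform on the complex unit sphere and $Q_t$ is independent of it, with density proportional to $Q^{M-1}g(Q)$. This is the EMS model of \cite{BA}. Put $r=1/(2\sqrt M)$ and
\begin{equation}\label{gamma}
\psi(Q)=-Q\phi(Q),\qquad \kappa(Q)=Q^2\phi'(Q),\qquad
\gamma=M+\sup_{|s|\le r}\|\kappa((1+s)Q)\|_{L^4}.
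\end{equation}
Our regularity assumption is the following.
\begin{quote}
(A) $g$ is positive and twice continuously differentiable on $(0,\infty)$, and $\xi$ and $\gamma$ are finite.
\end{quote}
With respect to $\log Q$, the logarithmic derivative of the density of $\log Q$ is $M-\psi$, and the derivative of $\psi$ is $\psi-\kappa$. Integration by parts therefore gives $\E\psi=M$ and $\iota:=\Var\psi=M-\E\kappa$. There are no boundary terms, since the functions involved and their derivatives are integrable. Note that $\iota$ is the Fisher information for a shift of $\log Q$. The same argument, applied to the cube of $\psi-M$ clipped at a level tending to infinity, gives $\E(\psi-M)^4\le9\E(\psi-\kappa)^2$. Thus
\begin{equation}\label{radial}
\begin{gathered}
\xi=\frac{M^2+\iota}{M(M+1)}\ge\frac23,\qquad \E\kappa=M(M+1)(1-\xi),\\
|1-\xi|\le\gamma/M^2,\qquad \E(\psi-M)^4\le C\gamma^2 .
\end{gathered}
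\end{equation}
The effect of a relative error $\delta$ on $Q$ will be measured by $f(Q,\delta)$, which is zero for $|\delta|>r$ and otherwise equals
\begin{equation}\label{f}
Q[\phi(Q)-\phi((1+\delta)Q)]=-\int_0^\delta\frac{\kappa((1+s)Q)}{(1+s)^2}\,ds .
\end{equation}
For fixed $\delta$, we have $\|f(Q,\delta)\|_{L^4}\le C\gamma|\delta|$.

Writing $u$ as a normalized Gaussian vector, one finds for Hermitian $H$
\begin{equation}\label{sphere}
\E\{(u^HHu)uu^H\}=\frac{H+(\Tr H)I}{M(M+1)},\qquad
\|u^HHu\|_{L^6}\le C\,\frac{\|H\|+|\Tr H|}{M}.
\end{equation}
By duality and the Cauchy-Schwarz inequality, any real random variable $h$ then satisfies
\begin{equation}\label{dual}
\|\E\{huu^H\}\|\le\|h\|_{L^2}/\sqrt M,\qquad \|\E\{huu^H\}^\circ\|\le\|h\|_{L^2}/M .
\end{equation}

Compound-Gaussian data are given by $x_t=\sqrt{\tau_t}\,\Sigma^{1/2}z_t$, with $z_t\sim\mathbb{C}\mathcal N(0,I)$ and an independent texture $\tau_t>0$ of arbitrary law. Here $Q=\tau\rho$ with $\rho=\|z\|^2\sim\mathrm{Gamma}(M)$, and $g(q)=\pi^{-M}\E\{\tau^{-M}e^{-q/\tau}\}$. Differentiation yields $\psi=\E\{\rho|Q\}$ and $\kappa=\Var\{\rho|Q\}$, whence $\E\kappa^8\le\E(\rho-M)^{16}\le CM^8$. The likelihood ratio of $(1+s)\rho$ with respect to $\rho$ has second moment $(1-s^2)^{-M}$, which is bounded for $|s|\le r$, and multiplication by $\tau$ cannot increase it. The Cauchy-Schwarz inequality now shows that (A) always holds for such data, with
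\begin{equation}\label{CG}
\gamma\le CM .
\end{equation}

Finally, let $\TV(P,P')=\sup_A|P(A)-P'(A)|$. For experiments $\sE=(P_\Sigma)_{\Sigma\in\PP}$ and $\sE'=(P'_\Sigma)_{\Sigma\in\PP}$, define
\[
\df(\sE,\sE')=\inf_{\mathcal K}\sup_{\Sigma\in\PP}\TV(\mathcal KP_\Sigma,P'_\Sigma),\qquad
\Delta(\sE,\sE')=\max\{\df(\sE,\sE'),\df(\sE',\sE)\},
\]
where $\mathcal K$ ranges over randomized transformations of the data that do not depend on $\Sigma$. For any loss with values in $[0,1]$, a risk function of either experiment can be matched in the other, uniformly in $\Sigma$, to within any tolerance exceeding $\Delta$. We denote by $\sE_T(g)$ the experiment of $T$ EC snapshots, and by $\sG_n$ that of $n$ snapshots from $\mathbb{C}\mathcal N(0,\Sigma)$.

\section{The Gaussian equivalent of an EC sample}
For fixed $M$, the EC shape model is locally asymptotically normal \cite{HP} and its efficiency theory is well understood \cite{FDO}. In that regime, $M$-estimators of shape have the limit law of a normalized Wishart matrix with modified degrees of freedom \cite{Tyler,Mahot}. For growing $M$, Tyler's estimator is known to be close in norm to the truth or to a Gaussian sample covariance matrix \cite{FM,ZCS}. Results on one estimator, however, do not say how much information is left in the rest of the data. Normal approximation is not well suited to this question. General Bernstein-von Mises bounds ask for a sample size larger than the squared number of parameters \cite{Katsevich}, here $M^4$, and even a real Wishart matrix is close to normal only for $T\gg M^3$ \cite{BDER}.

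We will compare the likelihood directly with a Wishart likelihood, by bounding the difference of their gradients. A gradient comparison was used for Laplace approximations in \cite{KGB}. We also borrow the Haar measure argument of \cite{Eaton} and the sample splitting of \cite{Schick}.

Assume (A) and set
\[
\varepsilon=\frac{\gamma}{\sqrt T}+M\Big|\frac{n}{\xi T}-1\Big| .
\]
We aim at $\Delta(\sE_T(g),\sG_n)\le C\varepsilon$, so we may suppose that $\varepsilon$ is below a small absolute constant. Then $T$ exceeds a large multiple of $\gamma^2\ge M^2$, and $\xi T/2\le n\le2\xi T$.

Split $\{1,\dots,T\}$ into sets $I_1,I_2$ whose sizes differ by at most one. Let $\tilde\Theta_j$ minimize $\sum_{t\notin I_j}\log x_t^H\Theta x_t$ over $\PP$. Its inverse $\tilde\Sigma_j$ is Tyler's estimator, which exists and is unique almost surely \cite{Tyler,OTKP}. Define
\begin{equation}\label{W}
W=-\sum_{j=1}^2\sum_{t\in I_j}\Big[\phi(x_t^H\tilde\Theta_jx_t)\,x_tx_t^H+(1-\xi)\tilde\Sigma_j\Big].
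\end{equation}
Call $X$ regular if $W\succ0$ and $(\det W)^{1/M}\ge n/2$. Put $\hat\Sigma=W/(\det W)^{1/M}$ for regular $X$, and $\hat\Sigma=\tilde\Sigma_1$ otherwise. Then $\hat\Sigma(AX)=A\hat\Sigma(X)A^H$ whenever $\det A=1$.

\paragraph{Reduction to normalized likelihoods.}
Let $dA$ be a Haar measure on $SL(M,\mathbb C)$ and let $\nu$ be its image under $A\mapsto AA^H$. The group is unimodular, and $\nu$ is invariant under congruence and inversion. Call $h(\Theta,X)$ invariant if $h(A^{-H}\Theta A^{-1},AX)=h(\Theta,X)$. Take a positive probability density $w_0$ with respect to $\nu$ and let $w=w_0(\hat\Sigma)$, so that $\int w(AX)\,dA=1$. Inserting this integral and changing $X$ into $A^{-1}X$, we get, for invariant $h\ge0$,
\begin{equation}\label{haar}
\int h(I,X)\,dX=\int w(X)\int_\PP h(\Theta,X)\,\nu(d\Theta)\,dX .
\end{equation}
Let $L(\Theta,X)=\prod_tg(x_t^H\Theta x_t)$ and $\bar L(X)=\int L\,d\nu$. Taking $h=L$ shows that $w\bar L\,dX$ is a probability measure, whose expectation we denote by $\bar\E$. In particular, $p_X=L(\cdot,X)/\bar L(X)$ is a density on $\PP$ for almost every $X$. Moreover, for invariant $h\geq0$, $\bar\E\int h\,p_X\,d\nu$ equals the expectation of $h(I,X)$ under $\Sigma=I$.

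Let $\sW_n$ be the experiment that observes the sample covariance matrix of $n$ Gaussian snapshots, normalized to unit determinant. Integrating the scale out of the Wishart density shows that its $\nu$-density at $S\in\PP$ is
\[
q(\Theta,S)=\mathrm{const}\cdot(\Tr\Theta S)^{-Mn},
\]
which is also a probability density in $\Theta$. Put $q_X=q(\cdot,\hat\Sigma(X))$ and $L'(\Theta,X)=\bar L(X)q_X(\Theta)$.

By \eqref{haar}, $L'$ is a probability density in $X$, and $\hat\Sigma$ is sufficient for it by the factorization criterion. Under $L'$, the density of $\hat\Sigma$ is $q(\Theta,\cdot)$. Indeed, at $\Theta=I$ both laws are unitarily invariant, and \eqref{haar}, applied to $L'$ times a function of the spectrum of $\Theta\hat\Sigma$, shows that their spectra have the same law. Hence the experiment $L'$ is equivalent to $\sW_n$. Taking $h=|L-L'|$ in \eqref{haar}, we obtain
\begin{equation}\label{red}
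\Delta(\sE_T(g),\sW_n)\le\sup_\Theta\TV\big(L(\Theta,\cdot),L'(\Theta,\cdot)\big)=\bar\E\,\TV(p_X,q_X).
\end{equation}

\paragraph{From likelihoods to their gradients.}
Equip $\PP$ with the invariant distance $d(\Theta,\Theta')=\|\log(\Theta^{-1/2}\Theta'\Theta^{-1/2})\|$ and the associated gradient $\nabla$. Any Lipschitz function $h$ supported in the unit ball around $\hat\Sigma^{-1}$ satisfies
\begin{equation}\label{poinc}
\Var_{q_X}h\le\frac Cn\int\|\nabla h\|^2q_X\,d\nu .
\end{equation}
To see this, take $\hat\Sigma=I$, so that $\Theta$ is the normalized version of $S=ZZ^H$ for a standard Gaussian $M\times n$ matrix $Z$. A perturbation $dZ$ moves $\Theta$ by at most $2\|S^{-1}\|_{\op}^{1/2}\|dZ\|$. The Gaussian Poincar\'e inequality thus gives $\Var h\le2\E\{\|S^{-1}\|_{\op}\|\nabla h\|^2\}$. On the unit ball, $\|S^{-1}\|_{\op}\le e^2M/\Tr S$. Since $\Tr S$ is independent of $\Theta$ and $\E(\Tr S)^{-1}=1/(Mn-1)$, \eqref{poinc} follows.

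Let $\Lambda(\Theta,X)$ be the largest of the numbers
\[
d(\Theta,\hat\Sigma^{-1}),\qquad 2d(\Theta,\tilde\Theta_j),\qquad
\frac2r\Big|\log\frac{x_t^H\tilde\Theta_jx_t}{x_t^H\Theta x_t}\Big|\qquad(j=1,2,\ t\in I_j).
\]
Put $\chi=\min\{1,2(1-\Lambda)_+\}$ for regular $X$, and $\chi=0$ otherwise. This function is invariant. As $\log x^H\Theta x$ is $1$-Lipschitz in $\Theta$, we have $\|\nabla\chi\|\le8\sqrt M$. With $h=\chi\sqrt{p_X/q_X}$,
\[
\TV^2(p_X,q_X)\le1-\Big(\int\sqrt{p_Xq_X}\,d\nu\Big)^2\le1-\int\chi^2p_X\,d\nu+\Var_{q_X}h .
\]
Using \eqref{poinc} and averaging, we arrive at
\begin{equation}\label{key}
\bar\E\,\TV^2(p_X,q_X)\le\mathbb P(\chi<1)+\frac{CM}n+\frac Cn\,\E\Big\{\chi^2\Big\|\nabla\log\frac{p_X}{q_X}\Big\|^2\Big\}.
\end{equation}
On the right, the data are drawn with $\Sigma=I$ and all functions are evaluated at $\Theta=I$. Only a calculation at the true parameter remains.

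\paragraph{The preliminary estimates.}
Let us first bound $\eta_j=M^{-1}\min\{\|\log\tilde\Theta_j\|,1/2\}$, by a convexity argument in the spirit of \cite{FM,Bach}. Let $N=T-|I_j|$ and $U_t=u_tu_t^H$. For a traceless Hermitian $A$ of unit norm, put
\begin{gather*}
\ell(s)=\frac MN\sum_{t\notin I_j}\log u_t^He^{sA}u_t,\\
Z=\frac MN\Big\|\sum_{t\notin I_j}(U_t-\E U_t)\Big\|+\frac MN\Big\|\sum_{t\notin I_j}\big(U_t\otimes U_t-\E\{U_t\otimes U_t\}\big)\Big\| .
\end{gather*}
The summands in $Z$ are independent, centred and bounded, so $\E Z^4\le CM^4/T^2$. By \eqref{sphere}, $\ell'(0)\ge-Z$ and $\ell''(0)\ge1-(M+1)^{-1}-Z$. Each logarithm in $\ell$ is the cumulant generating function of a variable bounded by $1$, whence $|\ell'''|\le2\ell''$. If $Z\le1/8$, it follows that $\ell'(s)\ge-Z+(1-e^{-2s})/4>0$ for all $s>4Z$ and all $A$. Consequently $M\eta_j\le4Z$ in every case, and
\begin{equation}\label{eta}
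\E\eta_j^4\le C/T^2 .
\end{equation}
Let $\Omega_j$ be the event $\|\log\tilde\Theta_j\|\le1/2$, and let $H_j=\tilde\Theta_j-I$. Since $\Tr\log\tilde\Theta_j=0$, we have on $\Omega_j$
\[
\|\tilde\Sigma_j\|_{\op}\le2,\qquad \|H_j\|+|\Tr H_j|+|\Tr(\tilde\Sigma_j-I)|\le CM\eta_j .
\]
For $t\in I_j$, write $x_t^H\tilde\Theta_jx_t=(1+\delta_t)Q_t$ with $\delta_t=u_t^HH_ju_t$. Conditionally on $\tilde\Theta_j$, the pairs $(Q_t,u_t)$, $t\in I_j$, keep their original law, and \eqref{sphere} gives $\|\delta_t\|_{L^4}\le C\eta_j$ on $\Omega_j$.

\paragraph{The difference of the gradients.}
Introduce
\begin{align*}
W_0&=\sum_{t=1}^T\psi(Q_t)U_t-(1-\xi)TI,\\
\Xi&=\sum_{j=1}^2 1_{\Omega_j}\sum_{t\in I_j}\big[f(Q_t,\delta_t)U_t-(1-\xi)(\tilde\Sigma_j-I)\big].
\end{align*}
We have $W=W_0+\Xi$ on $\Omega_1\cap\Omega_2\cap\{\max_t|\delta_t|\le r\}$, and in particular whenever $\chi>0$.

Let us evaluate the conditional mean of one term of $\Xi$ on $\Omega_j$. The $L^2$ distance between the square roots of the densities of $Q$ and $(1+s)Q$ is at most $\sqrt\iota\,|\log(1+s)|/2$. By the Cauchy-Schwarz inequality,
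\[
|\E\kappa((1+s)Q)-\E\kappa(Q)|\le C\gamma\sqrt\iota\,|s|,\qquad |s|\le r .
\]
Use this in \eqref{f} when $|\delta_t|\le r$, and use $|\delta_t|\le\delta_t^2/r$ otherwise. In view of \eqref{radial}, averaging over $Q_t$ gives
\[
\E\{f(Q_t,\delta_t)\,|\,u_t,\tilde\Theta_j\}=-M(M+1)(1-\xi)\delta_t+\varrho_t,
\]
with $|\varrho_t|\le C\gamma(\sqrt\iota+\sqrt M)\delta_t^2\le C\gamma\sqrt\xi\,M\delta_t^2$. Now apply \eqref{sphere} and $\tilde\Sigma_j=I-H_j+H_j^2\tilde\Sigma_j$. The terms proportional to $H_j$ cancel, precisely because the constant in \eqref{W} is the coefficient $\xi$ of \eqref{SB}. The conditional mean is therefore
\[
-(1-\xi)\big[(\Tr H_j)I+H_j^2\tilde\Sigma_j\big]+\E\{\varrho_tU_t\,|\,\tilde\Theta_j\}.
\]
By \eqref{radial} and \eqref{dual}, its traceless part has norm at most $C\gamma\sqrt\xi\,\eta_j^2$. The terms within $I_j$ are conditionally independent, each with total variance at most $C\gamma^2\eta_j^2$. With \eqref{eta}, and Minkowski's inequality for the trace, we find
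\begin{equation}\label{Xi}
\E\|\Xi^\circ\|^2\le C\gamma^2\sum_j\E\{T\eta_j^2+\xi T^2\eta_j^4\}\le C\xi\gamma^2,\qquad
\|\Tr\Xi\|_{L^4}\le C\gamma\sqrt T .
\end{equation}

Next, $W_0-\xi TI$ is a sum of independent centred terms. From \eqref{radial} and $\gamma^2\le T$,
\[
\E\|W_0^\circ\|^4\le C\big[T^2(\E\psi^2)^2+T\E\psi^4\big]\le Cn^2M^4,\qquad
\|\Tr W_0-M\xi T\|_{L^4}\le C\sqrt{\gamma T}.
\]
It follows that $\alpha=\Tr(W_0+\Xi)/(Mn)-1$ satisfies $\|\alpha\|_{L^4}\le C\varepsilon/M$.

When $\chi>0$, regularity and the arithmetic-geometric mean inequality give $1+\alpha\ge1/2$. At $\Theta=I$ we then have $\nabla\log p_X=-W_0^\circ$ and $\nabla\log q_X=-W^\circ/(1+\alpha)$, whose difference is $(\Xi^\circ-\alpha W_0^\circ)/(1+\alpha)$. By \eqref{Xi} and the Cauchy-Schwarz inequality, the last term of \eqref{key} is at most
\[
\frac Cn\big(\xi\gamma^2+n\varepsilon^2\big)\le C\varepsilon^2 .
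\]

It remains to bound $\mathbb P(\chi<1)$. We have $\chi=1$ as soon as
\[
\max_j\|\log\tilde\Theta_j\|\le\tfrac14,\qquad \max_t|\delta_t|\le\tfrac r8,\qquad \|(W_0+\Xi)/n-I\|\le\tfrac14 .
\]
By \eqref{eta}, the first two conditions hold outside an event of probability at most $CM^4/T^2+CT/(T^2r^4)\le CM^2/T$. The third norm is at most $(\|W_0^\circ\|+\|\Xi^\circ\|)/n+\sqrt M|\alpha|$, which has second moment at most $C\varepsilon^2$.

All three terms of \eqref{key} are thus at most $C\varepsilon^2$, and \eqref{red} gives $\Delta(\sE_T(g),\sW_n)\le C\varepsilon$. Applied to $n$ Gaussian snapshots, for which $\xi=1$ and $\gamma=M$, this also gives $\Delta(\sG_n,\sW_n)\le CM/\sqrt n\le C\varepsilon$. The triangle inequality and \eqref{CG} yield the following \textbf{Slepian-Bangs formula for experiments}.

\begin{theorem}\label{up}
There is an absolute constant $C$ such that, for all $M\ge2$, all $T,n\ge1$ and every generator satisfying (A),
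\[
\Delta(\sE_T(g),\sG_n)\le C\Big(\frac\gamma{\sqrt T}+M\Big|\frac n{\xi T}-1\Big|\Big).
\]
In particular, $\Delta(\sE_T(g),\sG_{\lceil\xi T\rceil})\le CM/\sqrt T$ for every compound-Gaussian distribution.
\end{theorem}

Restricting the parameter set can only decrease $\Delta$. The theorem therefore applies to every structured model $\Sigma(\theta)\in\PP$, smooth or not, and transfers both achievable risks and lower bounds. The proof is also constructive. For small $\varepsilon$, a scale-invariant Gaussian algorithm fed with $\hat\Sigma$ in place of the sample covariance matrix has the same output law up to $C\varepsilon$, and $\hat\Sigma$ is sufficient up to the same error. The quantity $\kappa$ measures the nonlinearity of $\log g$, so $\gamma$ plays a role akin to Efron's statistical curvature \cite{Efron}.

Let us give some examples. For the Student distribution with $d$ degrees of freedom, $\xi=(d+M)/(d+M+1)$ by \cite{BA}, and the error is at most $CM/\sqrt T$ uniformly in $d>0$. The same error holds for the K distribution, however spiky. For the generalized Gaussian generator $g(q)\propto\exp(-q^s)$, we have $\psi=sQ^s$ with $Q^s\sim\mathrm{Gamma}(M/s)$, and $\kappa=(1-s)\psi$. Hence $\xi=(M+s)/(M+1)$ and $\gamma=O(M)$ for every fixed $s>0$, light tails included.

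\section{The threshold for compound-Gaussian distributions}
We now ask whether $T\gg M^2$ is needed. The idea is that ignorance of $\tau_t$ costs information in one direction of the parameter space per snapshot, and that this direction can be read from the data. We will build a decision problem that rewards such knowledge. The reduction to equivariant rules is classical \cite{Torgersen}, and robust estimators have been compared with estimators built on the hidden Gaussian vectors in \cite{DP}.

In this section $M\to\infty$ and $T>M$. Let $m=\lfloor M/2\rfloor$, $m'=M-m$ and $p=mm'$. It suffices to consider the submodel
\begin{equation}\label{sub}
x_t=\begin{bmatrix}a_t\\ b_t\end{bmatrix},\qquad a_t=\sqrt{\tau_t}\,v_t,\qquad b_t=Ba_t+\sqrt{\tau_t}\,w_t,\qquad B\in\mathbb C^{m'\times m},
\end{equation}
where $v_t$ and $w_t$ are the two blocks of $z_t$. Its scatter matrices have unit determinant, and Gaussian data correspond to $\tau_t=1$.

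A rule returns, possibly at random, an estimate $\hat B$ and a self-adjoint operator $\A$ on $\mathbb C^{m'\times m}$, equipped with $\ip{Z_1}{Z_2}=\Tr Z_1^HZ_2$. We require that, for a standard Gaussian matrix $Z$ and each value of $\A$,
\begin{equation}\label{bal}
0\preceq\A\preceq2I,\qquad \E\ip{Z\Gamma^{1/2}}{\A(Z\Gamma^{1/2})}=m'\Tr\Gamma\quad\text{for all }\Gamma\succeq0 .
\end{equation}
The identity is one such operator. A rule is judged by
\[
K=\frac TM\Big(\ip{\hat B-B}{\A(\hat B-B)}-\frac p{T-m}\Big).
\]
It is equivariant if the shift $b_t\mapsto b_t+B_0a_t$ adds $B_0$ to $\hat B$ and leaves $\A$ unchanged. For such rules we may take $B=0$.

\paragraph{Two properties of equivariant rules.}
Consider \eqref{sub} with $N$ snapshots, where $n_0\le N\le T$ and $n_0=T-\lceil T/M\rceil$.

First, suppose that $\df(\sE,\sE')\to0$ for two such experiments. Then the law of $K$ for an equivariant rule in $\sE'$ is reproduced, up to $o(1)$ in total variation, by an equivariant rule in $\sE$. Indeed, composition with the transformation gives a rule in $\sE$ that reproduces this law uniformly in $B$. Let $\hat B_{\rm LS}$ be the least squares estimate and let $B_1$ be uniform on a large ball. Apply the composed rule to the data shifted by $B_0=B_1-\hat B_{\rm LS}$, and subtract $B_0$ from its estimate. The resulting rule is equivariant. As the radius grows, the distance between the laws of $(X,B_0)$ and $(X,B_1)$ tends to zero, which proves the claim.

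Second, given an equivariant rule, put
\[
S=\sum_{t=1}^Nv_tv_t^H,\qquad E=\sum_{t=1}^Nw_tv_t^HS^{-1},\qquad D=\hat B-B-E,\qquad Y=\frac TM\ip D{\A D}.
\]
Thus $E$ is the error of least squares with known textures. We use the standard facts that $\E S^{-1}=I/(N-m)$ and that, for $N\ge3m/2$ and $m\to\infty$, both $\|S\|_{\op}/N$ and $N\|S^{-1}\|_{\op}$ are $O(1)$ in every fixed $L^j$; see \cite{CD} for the tail bounds.

The data are the shift by $B+E$ of a function of the $\tau_t$, the $v_t$ and the residuals $w_t-Ev_t$. By equivariance, $D$ and $\A$ depend only on these variables and on the randomization. Conditionally on all of them, $E$ has the law of $ZS^{-1/2}$. By \eqref{bal},
\[
R=\frac TM\Big(\ip E{\A E}-\frac p{N-m}\Big)
\]
is centred, with variance at most $(T/M)^2(4m'\E\Tr S^{-2}+m'^2\Var\Tr S^{-1})$. This is $O(1)$, since the Gaussian Poincar\'e inequality gives $\Var\Tr S^{-1}\le2\E\Tr S^{-3}$. The cross term $2(T/M)\,\mathrm{Re}\ip E{\A D}$ is conditionally centred, with variance at most $4(T/M)\|S^{-1}\|_{\op}Y$. Hence
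\[
K=\sigma_N+R+Y+O_P\big(\sqrt{Y/M}\big),\qquad \sigma_N=\frac{Tp}M\Big(\frac1{N-m}-\frac1{T-m}\Big).
\]
The numbers $\sigma_N$ are bounded, $\sigma_T=0$, and $\sigma_N\ge p(T-N)/(MT)$. It follows that $K$ is tight if and only if $Y$ is. In that case, along a subsequence where $\sigma_N\to\sigma$ and $(K,R,Y)$ converges in law, uniform integrability of $R$ gives
\begin{equation}\label{mean}
\E K_\infty=\sigma+\E Y_\infty\in[\sigma,\infty].
\end{equation}

\paragraph{A preliminary rule.}
From now on, $T=O(M^2)$. Given invariant weights $\omega_t>0$, let
\[
\hat S=\sum_t\omega_ta_ta_t^H,\qquad \hat B=\sum_t\omega_tb_ta_t^H\hat S^{-1},\qquad e_t=\omega_t\tau_t-1 .
\]
The normal equations $\sum_t(w_t-Ev_t)v_t^H=0$ yield
\begin{equation}\label{D}
D=\sum_te_t(w_t-Ev_t)v_t^H\hat S^{-1},\qquad DS=\sum_t\frac{e_t}{\tau_t}(b_t-\hat Ba_t)a_t^H .
\end{equation}
Apply this to the first $k$ snapshots, $M<k\le T$, with $\omega_t=m/\|a_t\|^2$, and denote the resulting quantities by $\hat B_k,D_k,S_k,\hat S_k$. Here $e_t=m/\|v_t\|^2-1$. Both $e_t$ and $\|v_t\|^2/m-1$ are $O(M^{-1/2})$ in every $L^j$, so their largest moduli over $t\le k$ tend to zero in every $L^j$. Consequently $k\|\hat S_k^{-1}\|_{\op}=O(1)$ and $\|I-S_k\hat S_k^{-1}\|_{\op}\to0$ in every $L^j$.

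Let $V=S_k^{-1/2}[v_1\ \cdots\ v_k]$. Given the $v_t$, the rows of $D_k$ are independent centred Gaussian vectors with a covariance $\Gamma\preceq\hat S_k^{-1}S_k^{1/2}V\diag(e_t^2)V^HS_k^{1/2}\hat S_k^{-1}$. As $V^HV\preceq I$,
\[
\Tr\Gamma^2\le\|\hat S_k^{-1}\|_{\op}^4\|S_k\|_{\op}^2\|S_k^{-1}\|_{\op}\sum_{t\le k}e_t^4\|v_t\|^2 ,
\]
which has mean at most $C/(k^2M)$ for large $M$. The conditional mean of $\|D_k^HD_k\|^2$ is $m'^2\Tr\Gamma^2+m'(\Tr\Gamma)^2\le2m'^2\Tr\Gamma^2$, whence
\begin{equation}\label{Dk}
\E\|D_k^HD_k\|^2\le CM/k^2,\qquad \E\|D_k\|^4\le CM^2/k^2 .
\end{equation}

Let $\Pi$ be the orthogonal projector onto the span of the observable matrices $(b_t-\hat B_ka_t)a_t^H\hat S_k^{-1}$, $t\le k$, and let $(Z_i)$ be an orthonormal basis of this span. Define
\[
P=\frac1{m'}\sum_iZ_i^HZ_i,\qquad \A_kZ=Z-\Pi Z+ZP .
\]
A basis of the whole space would give $P=I$, so $0\preceq P\preceq I$ and $\|P\|^2\le\Tr P\le k/m'$. In \eqref{bal}, the terms $\Pi Z$ and $ZP$ both contribute $m'\Tr P\Gamma$. Hence $\A_k$ satisfies \eqref{bal}, and it is invariant. By \eqref{D}, $D_kS_k\hat S_k^{-1}$ lies in the range of $\Pi$. Therefore
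\begin{align}\label{gain}
\E\ip{D_k}{\A_kD_k}&\le\E\big\{\|D_k\|^2\|I-S_k\hat S_k^{-1}\|_{\op}^2+\|D_k^HD_k\|\,\|P\|\big\}\nonumber\\
&\le\frac Mk\Big(o(1)+C\frac{\sqrt k}M\Big).
\end{align}

Let us work along a subsequence on which
\[
M(1-\xi)\to\lambda\in(0,1],\qquad T/M^2\to c<\infty,\qquad m/T\to y\le\tfrac12,\qquad\sigma_N\to\sigma,
\]
and put $\sigma_*=(1-y)^2\lambda/4\in(0,1/4]$. Further subsequences are extracted as needed. We will prove that
\begin{align}
\df(\sE_T(g),\sG_N)\to0\quad&\Longrightarrow\quad\sigma\ge\sigma_*,\label{impA}\\
\df(\sG_N,\sE_T(g))\to0\quad&\Longrightarrow\quad\sigma<\sigma_*.\label{impB}
\end{align}
Both proofs use the part of the Gaussian score that is lost with the textures, namely
\[
G_t=\frac{\zeta_t}{\rho_t}\,w_tv_t^H,\qquad\zeta_t=\rho_t-\psi(Q_t).
\]
Since $w_tv_t^H/\rho_t$ is a block of $u_tu_t^H$ and $\psi=\E\{\rho|Q\}$, we have $\E\{G_t|X\}=0$. Moreover, $\E\zeta_t^2=M(M+1)(1-\xi)\le M$. By unitary invariance of $v_t$ and $w_t$, the covariance operator of $G_t$ is a multiple of the identity, and $\E\|G_t\|^2=p(1-\xi)$.

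\paragraph{Simulating Gaussian data from EC data.}
Assume the premise of \eqref{impA}. In $\sG_N$, least squares with $\A=I$ has $Y=0$. By the transfer property and \eqref{mean}, some equivariant rule in $\sE_T(g)$ with $\A=I$ has a tight $Y$ with $\E Y_\infty=\sigma$.

Let $G=\sum_{t\le T}G_t$ and $J=\E\ip EG$. Write $\|v_t\|^2=\beta\rho_t$, where $\beta\sim\mathrm{Beta}(m,m')$ is independent of $(\rho_t,\tau_t)$. By the Sherman-Morrison formula, $v_t^HS^{-1}v_t=\beta\rho_t/(\beta\rho_t+\rho')$ with an independent $\rho'\sim\mathrm{Gamma}(T-m)$. Terms involving two different $w_t$ have zero mean, so
\[
J=\E\{\zeta\,h(\rho)\},\qquad h(s)=\E\frac{T(1-\beta)\beta s}{\beta s+\rho'} .
\]
We have $h'(M)\to(1-y)/4$ and $|h''|\le2T\,\E\rho'^{-2}\le C/T$. Also $\E\zeta=0$, $\E\{\zeta(\rho-M)\}=\E\zeta^2$ and $\E\{|\zeta|(\rho-M)^2\}\le CM^{3/2}$. A Taylor expansion at $M$ then gives $J/M\to(1-y)\lambda/4$.

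Every square integrable estimate is orthogonal to $G$, so its $D$ satisfies $\E\ip DG=-J$. By the Cauchy-Schwarz inequality,
\begin{equation}\label{CR}
\frac TM\E\|D\|^2\ge\frac{J^2}{Mp(1-\xi)}\longrightarrow\sigma_* .
\end{equation}
Our estimate $\hat B$ need not be square integrable. Fix $l>0$, and replace it by the preliminary estimate $\hat B_T$ on the event $\Omega=\{(T/M)\|\hat B-\hat B_T\|^2>l\}$. By \eqref{Dk}, $Y'=(T/M)\|D_T\|^2$ is bounded in $L^2$. For the modified estimate, the left side of \eqref{CR} is at most
\[
\E\min\{Y,2l+2Y'\}+C\,\mathbb P(\Omega)^{1/2}.
\]
The upper limit of the first term is at most $\E Y_\infty$, by uniform integrability. That of the second tends to zero as $l\to\infty$, by tightness. Thus $\sigma=\E Y_\infty\ge\sigma_*$, which is \eqref{impA}.

\paragraph{Simulating EC data from Gaussian data.}
By the transfer property and \eqref{mean}, \eqref{impB} will follow if we exhibit an equivariant rule in $\sE_T(g)$ with a tight $Y$ and $\E Y_\infty<\sigma_*$. When $c=0$, the rule $(\hat B_T,\A_T)$ has $\E Y\to0$ by \eqref{gain}.

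Suppose now that $c>0$, so that $y=0$ and $\sigma_*=\lambda/4$. Fix $\vartheta\in(0,1)$ and let $k=\lfloor\vartheta T\rfloor$. Take $\A=\A_k$, and let $\hat B$ be the weighted estimate from all $T$ snapshots with
\[
\omega_t=\frac m{\|a_t\|^2}\quad(t\le k),\qquad
\omega_t=-\phi\big(\|a_t\|^2+\|b_t-\hat B_ka_t\|^2\big)\quad(t>k).
\]
At $B=0$, the argument of $\phi$ is $(1+\delta_t)Q_t$, where
\[
\delta_t=u_t^HHu_t,\qquad H=\begin{bmatrix}\hat B_k^H\hat B_k&-\hat B_k^H\\-\hat B_k&0\end{bmatrix}.
\]
Since $\|\hat B_k\|^2=O_P(p/k)=O_P(1)$, we may condition on the first $k$ snapshots and treat $\|H\|+|\Tr H|$ as bounded. Then $\|\delta_t\|_{L^6}=O(1/M)$ by \eqref{sphere}. Hence $\max_t|\delta_t|\le r$ with probability $1-O(T/M^3)$, and on this event
\[
e_tz_tz_t^H=\big(f(Q_t,\delta_t)-\zeta_t\big)u_tu_t^H,\qquad t>k .
\]
By \eqref{f} and \eqref{CG}, $\|f(Q_t,\delta_t)\|_{L^2}=O(1)$. The sum $\sum_{t>k}f(Q_t,\delta_t)u_tu_t^H$ thus fluctuates by $O_P(M)$ around its mean. By \eqref{dual}, the sum has norm $O_P(M^{3/2})$, and its off-diagonal block has norm $O_P(M)$.

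The sums $\sum_{t>k}\zeta_tu_tu_t^H$, $\sum_{t\le k}e_tv_tv_t^H$ and $\sum_{t\le k}e_tw_tv_t^H$ have independent centred terms and second moments $O(TM)$. It follows that $\|\hat S-S\|=O_P(M^{3/2})$ and $\|\hat S/T-I\|_{\op}=o_P(1)$. Since $\|E\|_{\op}=O_P(M^{-1/2})$, the first identity in \eqref{D} gives
\[
TD=\sum_{t\le k}e_tw_tv_t^H-\sum_{t>k}G_t+o_P(M^{3/2})=kD_k-\sum_{t>k}G_t+o_P(M^{3/2}).
\]
The second equality is the same computation for the first $k$ snapshots alone.

The $G_t$, $t>k$, are centred, isotropic and independent of $(D_k,\A_k)$, and $\A_k$ has trace $p$. Therefore $Y=Y_0+o_P(1)$, where $Y_0\ge0$ and
\[
\E Y_0=\frac{k^2\,\E\ip{D_k}{\A_kD_k}+(T-k)p(1-\xi)}{MT}.
\]
By \eqref{gain} and Fatou's lemma,
\[
\E Y_\infty\le C\vartheta\sqrt{\vartheta c}+(1-\vartheta)\lambda/4 .
\]
For small $\vartheta$ this is less than $\lambda/4$, which proves \eqref{impB}.

Suppose finally that $\Delta(\sE_T(g),\sG_n)\to0$ along a subsequence, and recall that snapshots can always be discarded. If $n>T$, the premise of \eqref{impA} holds with $N=T$, although $\sigma=0$. If $n<n_0$, the premise of \eqref{impB} holds with $N=n_0$, although $\sigma\ge1/4$. Otherwise both premises hold with $N=n$. Each case is contradictory, and we have obtained the \textbf{necessity of $T\gg M^2$}.

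\begin{theorem}\label{low}
Let $M\to\infty$ and $M<T=O(M^2)$. Let $g$ be compound-Gaussian, with a texture law that may depend on $M$, and suppose that $\liminf M(1-\xi)>0$. Then
\[
\liminf_{M\to\infty}\ \inf_{n\ge1}\ \Delta(\sE_T(g),\sG_n)>0 .
\]
\end{theorem}

Some condition on $\xi$ is unavoidable, since Gaussian data are compound-Gaussian. By \eqref{radial}, $M(1-\xi)=(M-\iota)/(M+1)$. As $\log Q=\log\tau+\log\rho$, the number $\iota$ is at most the Fisher information $\iota_0$ for a shift of $\log\tau$. One has $\iota_0=d$ for the Student distribution, and $\iota_0$ equals the shape parameter for the K distribution. Thus, \emph{for any fixed texture law with $\iota_0<\infty$, and for $M\to\infty$ and $T>M$, an equivalent Gaussian sample exists if and only if $T/M^2\to\infty$.}

The equivalent sample size is also essentially unique; see \cite{Mammen} for the value of additional observations in general. \emph{If (A) holds, $M\to\infty$ and $\gamma^2/T\to0$, then $\Delta(\sE_T(g),\sG_n)\to0$ if and only if $n=\xi T(1+o(1/M))$.} By Theorem \ref{up}, it is enough to show that $\df(\sG_{n_1},\sG_{n_2})\to0$, with $n_1\le n_2$ and $n_2/M\to\infty$, forces $M(n_2-n_1)/n_2\to0$. The two properties of equivariant rules did not use $T=O(M^2)$. Apply them with $n_2$ in place of $T$ and $N=\max\{n_1,n_0\}$. Least squares in $\sG_{n_2}$ has $\E K_\infty=0$, so \eqref{mean} forces $\sigma_N\to0$. This excludes $N=n_0$ for large $M$ and gives the claim.

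In particular, for $M\to\infty$ and $T\gg M^2$, $T$ snapshots from a fixed Student distribution are not equivalent to $T$ Gaussian ones, even though $\xi\to1$.

\section{The case of an unknown density generator}
In practice $g$ is seldom known, and one often keeps only the directions $\bar x_t=x_t/\|x_t\|$ \cite{Tyler,FDO}. They form an experiment $\sD_T$ that does not depend on $g$, and clearly $\df(\sE_T(g),\sD_T)=0$.

Fix $T>M$, and let $g_s$ be the compound-Gaussian generator with $\log\tau\sim\mathcal N(0,s^2)$. Then $\iota\le s^{-2}$, so $\xi\to M/(M+1)$ as $s\to\infty$. The snapshots can be written as
\[
x_t=\bar x_t\,\big(Q_t/\bar x_t^H\Theta\bar x_t\big)^{1/2},
\]
with the $Q_t$ independent of the directions. Simulate them from $\sD_T$ by drawing new $Q_t$ and replacing $\Theta$ with Tyler's estimate $\tilde\Theta\in\PP$. A shift of $\log Q_t$ by $h$ costs at most $|h|/s$ in total variation, so the error is at most
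\[
\E\min\Big\{1,\ \frac1s\sum_{t=1}^T\Big|\log\frac{\bar x_t^H\tilde\Theta\bar x_t}{\bar x_t^H\Theta\bar x_t}\Big|\Big\}.
\]
By equivariance this does not depend on $\Theta$, and it vanishes as $s\to\infty$. Thus $\Delta(\sD_T,\sE_T(g_s))\to0$. Letting $s\to\infty$ in Theorem \ref{up}, and letting $s$ grow fast enough with $M$ in Theorem \ref{low}, we obtain the \textbf{Gaussian equivalent of the directions}.

\begin{theorem}\label{dir}
For all $T>M\ge2$,
\[
\Delta\big(\sD_T,\sG_{\lceil TM/(M+1)\rceil}\big)\le CM/\sqrt T .
\]
If $M\to\infty$ and $T>M$, then $\inf_n\Delta(\sD_T,\sG_n)\to0$ if and only if $T/M^2\to\infty$.
\end{theorem}

Consider any model $\Sigma(\theta)\in\PP$ and any loss for $\theta$ with values in $[0,1]$. For $T>M$, the minimax risk over $\theta$ and over all generators equals the minimax risk in $\sD_T$: the directions give one inequality and the generators $g_s$ give the other. It is therefore within $CM/\sqrt T$ of the Gaussian minimax risk with $\lceil TM/(M+1)\rceil$ snapshots. Here the constraint $\det\Sigma=1$ only fixes a normalization, since the generator absorbs the scale.

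\section{Conclusion}
For inference on the shape matrix of independent zero-mean EC snapshots, the coefficient $\xi$ of the extended Slepian-Bangs formula converts the whole experiment into a Gaussian one. Under (A), the error is at most $C\gamma/\sqrt T$. For large arrays with $T>M$, the condition $T\gg M^2$ is necessary and sufficient, both for compound-Gaussian data with $M(1-\xi)$ bounded away from zero and for the directions alone. We have not treated an unknown mean or the estimation of the scale. Nor have we shown that $M/\sqrt T$ is the exact order of the distance above the threshold.

\begin{thebibliography}{99}
\bibitem{BA} O. Besson and Y. I. Abramovich, ``On the Fisher information matrix for multivariate elliptically contoured distributions,'' \emph{IEEE Signal Process. Lett.}, vol. 20, 2013.
\bibitem{GG} M. Greco and F. Gini, ``Cram\'er-Rao lower bounds on covariance matrix estimation for complex elliptically symmetric distributions,'' \emph{IEEE Trans. Signal Process.}, vol. 61, 2013.
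\bibitem{OTKP} E. Ollila, D. E. Tyler, V. Koivunen and H. V. Poor, ``Complex elliptically symmetric distributions: survey, new results and applications,'' \emph{IEEE Trans. Signal Process.}, vol. 60, 2012.
\bibitem{LeCam} L. Le Cam, \emph{Asymptotic Methods in Statistical Decision Theory}. Springer, 1986.
\bibitem{Torgersen} E. Torgersen, \emph{Comparison of Statistical Experiments}. Cambridge University Press, 1991.
\bibitem{HP} M. Hallin and D. Paindaveine, ``Semiparametrically efficient rank-based inference for shape. I,'' \emph{Ann. Statist.}, vol. 34, 2006.
\bibitem{FDO} S. Fortunati, J.-P. Delmas and E. Ollila, ``Nuisance parameters and elliptically symmetric distributions: a geometric approach to parametric and semiparametric efficiency,'' arXiv:2506.23213.
\bibitem{Tyler} D. E. Tyler, ``A distribution-free M-estimator of multivariate scatter,'' \emph{Ann. Statist.}, vol. 15, 1987.
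\bibitem{Mahot} M. Mahot, F. Pascal, P. Forster and J.-P. Ovarlez, ``Asymptotic properties of robust complex covariance matrix estimates,'' \emph{IEEE Trans. Signal Process.}, vol. 61, 2013.
\bibitem{FM} C. Franks and A. Moitra, ``Rigorous guarantees for Tyler's M-estimator via quantum expansion,'' \emph{Proc. COLT}, 2020.
\bibitem{ZCS} T. Zhang, X. Cheng and A. Singer, ``Mar\v{c}enko-Pastur law for Tyler's M-estimator,'' \emph{J. Multivariate Anal.}, vol. 149, 2016.
\bibitem{Katsevich} A. Katsevich, ``Improved dimension dependence in the Bernstein-von Mises theorem via a new Laplace approximation bound,'' arXiv preprint, 2023.
\bibitem{BDER} S. Bubeck, J. Ding, R. Eldan and M. Z. R\'acz, ``Testing for high-dimensional geometry in random graphs,'' \emph{Random Structures Algorithms}, vol. 49, 2016.
\bibitem{KGB} M. J. Kasprzak, R. Giordano and T. Broderick, ``How good is your Laplace approximation of the Bayesian posterior?,'' arXiv preprint, 2022.
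\bibitem{Eaton} M. L. Eaton, \emph{Group Invariance Applications in Statistics}. IMS, 1989.
\bibitem{Schick} A. Schick, ``On asymptotically efficient estimation in semiparametric models,'' \emph{Ann. Statist.}, vol. 14, 1986.
\bibitem{Bach} F. Bach, ``Self-concordant analysis for logistic regression,'' \emph{Electron. J. Stat.}, vol. 4, 2010.
\bibitem{Efron} B. Efron, ``Defining the curvature of a statistical problem,'' \emph{Ann. Statist.}, vol. 3, 1975.
\bibitem{DP} G. Dra\v{s}kovi\'c and F. Pascal, ``New insights into the statistical properties of M-estimators,'' \emph{IEEE Trans. Signal Process.}, vol. 66, 2018.
\bibitem{CD} Z. Chen and J. J. Dongarra, ``Condition numbers of Gaussian random matrices,'' \emph{SIAM J. Matrix Anal. Appl.}, vol. 27, 2005.
\bibitem{Mammen} E. Mammen, ``The statistical information contained in additional observations,'' \emph{Ann. Statist.}, vol. 14, 1986.
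\end{thebibliography}

\end{document}
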